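# Lower Bounds for Stochastic Derivative-Free Optimization with Repeated or Local Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that concentrating noisy function evaluations at few points, or inside trust regions, can increase their number polynomially. We consider the worst-case cost of finding an $\varepsilon$-stationary point of a function on $\mathbb R^n$ with Lipschitz gradient and bounded initial optimality gap. The dimension is fixed, and the noise is additive, independent, and Gaussian. For $n\ge 8$, every method that samples only $O(\varepsilon^{-2})$ distinct points needs $\varepsilon^{-6}$ evaluations, up to logarithmic factors. The same holds for methods that sample freely within $O(\varepsilon^{-2})$ trust regions whose squared radii have a bounded sum. In $\mathbb R^8$, however, $\varepsilon^{-4}$ evaluations suffice without these restrictions, again up to logarithms. For $n=6,7,8$, we also prove that $\varepsilon^{-n/2+o(1)}$ distinct points are necessary and sufficient to attain the optimal evaluation exponent 4.

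## 1 Introduction

We study how the placement of sample points limits a method that minimizes $f:\mathbb R^n\to\mathbb R$ from noisy values
$$\bar f(x)=f(x)+\zeta,$$
where $\zeta\sim N(0,\sigma^2)$ is drawn independently at each evaluation. The goal is an *$\varepsilon$-stationary point*, meaning a point with $\|\nabla f(x)\|\le\varepsilon$.

The usual remedy for noise is to evaluate each point many times. Larson and Billups [11] argued that doing so reveals nothing about the shape of $f$, and they designed a trust region method that regresses on distinct nearby points instead. They left open whether sampling at distinct points can yield a computational advantage when the noise is stochastic.

Later work has supplied upper bounds for this family of methods. Blanchet et al. [4] bound the expected number of iterations of the related STORM algorithm [7] by $O(\varepsilon^{-2})$. Ha et al. [8] obtain an evaluation bound of order $\varepsilon^{-6}$, up to logarithms, for an adaptive sampling method. Rinaldi et al. [13] reduce the sample size per iteration, and Binois and Larson [3] develop practical rules for choosing the number of replications. These results do not determine whether replication or locality has an unavoidable cost.

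We prove that both do. For $n=8$, with the smoothness constant, the initial gap, and $\sigma>0$ fixed, the results are as follows. Logarithmic factors are omitted.

| Restriction on the method | Worst-case evaluations |
|---|---|
| $O(\varepsilon^{-2})$ distinct points | $\varepsilon^{-6}$ (tight) |
| Samples confined to $O(\varepsilon^{-2})$ balls with $\sum_k\Delta_k^2=O(1)$ | $\varepsilon^{-6}$ (tight) |
| $N$ evaluations at no more than $N/\rho$ points, $1\le\rho\le\varepsilon^{-2}$ | at least $\varepsilon^{-4}\rho^{2/9}$ |
| None | $\varepsilon^{-4}$ (tight) |

Distinct points can therefore save a factor of $\varepsilon^{-2}$. The saving is unavailable within trust regions obeying the second line, whatever the design, the regression scheme, or the reuse of old values.

The lower bounds that we know of restrict only the number of queries. Those of Carmon et al. [6] and Arjevani et al. [2] use a dimension that grows as $\varepsilon\to0$, and that of Jamieson et al. [10] concerns strongly convex functions. The closest work treats exact oracles in fixed dimension. It begins with Vavasis [14] and continues in [5, 9]. Two recent preprints prove that $\varepsilon^{-2}$ exact queries are necessary for $n\ge7$ [16] and, up to logarithms, for $n\ge6$ [17].

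One cannot obtain our results by multiplying those bounds by the cost $\varepsilon^{-4}$ of an accurate value. The last line of the table shows that this product is not a lower bound in $\mathbb R^8$. Our contribution, Theorems 1 and 2, is a bound on the number of evaluations and their spatial distribution jointly.

Several ingredients are borrowed. Hiding a long descent path is the standard approach to such bounds [5, 14]. Letting one coordinate serve as a clock comes from the local search literature [15], and our smoothing step is that of Lasry and Lions [12].

Section 2 gives definitions and two preliminary lemmas. Section 3 constructs the hard functions, and Section 4 proves the lower bounds. Section 5 applies them to trust region methods and replication. The appendix supplies the upper bound used for comparison.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x;r)$ is a closed ball, and $a_+=\max\{a,0\}$. Positive constants $c$ and $C$ may change between lines. Unless stated otherwise, they depend only on $n$, as do the constants implied by $\lesssim$ and $\asymp$.

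## 2 Background

### 2.1 Methods and budgets

Let $\mathcal C(L,\Phi)$ be the class of functions on $\mathbb R^n$ with bounded level sets, $L$-Lipschitz gradient, and $f(0)-\inf f\le\Phi$. Define
$$G=\frac{L\Phi}{\varepsilon^2},\qquad V=\frac{\sigma^2L^2}{\varepsilon^4}.$$

**Definition 1.** A *method* is a randomized adaptive procedure that, at each step, opens a ball, evaluates $\bar f$ at a point of a previously opened ball, or stops. It *solves* $\mathcal C(L,\Phi)$ if, for every $f$ in the class, some opened ball contains an $\varepsilon$-stationary point with probability at least $2/3$. The *spread* of a run that opens balls of radii $r_1,r_2,\dots$ is
$$\sum_i\left(1+(Lr_i/\varepsilon)^2\right).$$

Radius zero is allowed. An ordinary algorithm that uses $D$ distinct points, including its output, is thus a method of spread $D$. The definition does not require the method to identify the stationary point, which only strengthens the lower bounds. Budgets on evaluations and balls are required to hold on every run.

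Replacing $f(x)$ by $L\varepsilon^{-2}f(\varepsilon x/L)$ gives $L=\varepsilon=1$, gap $G$, and noise variance $V$. We use this normalization in Sections 3 and 4 and in the appendix.

### 2.2 Functions generated by sites

Let $Z\subset\mathbb R^n\times[0,\infty)$ be nonempty and closed. We call $(p,w)\in Z$ a *site* with location $p$ and height $w$. Set
$$H(z)=\min_{(p,w)\in Z}\left\{w+\tfrac12\|z-p\|^2\right\},\qquad h(x)=\max_z\left\{H(z)-\|z-x\|^2\right\}.\tag{1}$$
A site is *active* at $z$ if it attains the minimum.

**Lemma 1.** *The maximum in (1) is attained at a unique point $z(x)$, and the following hold.*

1. *The gradient $\nabla h(x)=2(z(x)-x)$ is 2-Lipschitz.*
2. *This gradient is a convex combination of the vectors $z(x)-p$ over sites active at $z(x)$.*
3. *If a closed subset $Z'\subset Z$ contains all sites active at $z(x)$, then the function $h'$ that it generates satisfies $h'(x)=h(x)$.*

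*Proof.* The function $\psi=\frac12\|\cdot\|^2-H$ is a maximum of affine functions and is finite everywhere. By Danskin's theorem, $\partial\psi(z)$ is the convex hull of the active locations. Moreover,
$$h(x)=\|x\|^2-\min_z\left\{\psi(z)+\tfrac12\|z-2x\|^2\right\}.$$
Hence $z(x)=\operatorname{prox}_\psi(2x)$ and $\nabla h(x)=(2\operatorname{prox}_\psi-I)(2x)$. The map $2\operatorname{prox}_\psi-I$ is nonexpansive, which proves part 1. Part 2 follows from $2x-z(x)\in\partial\psi(z(x))$.

For part 3, take the weights $\theta_i$ and sites $(p_i,w_i)$ from part 2. The concave function
$$z\mapsto\sum_i\theta_i\left(w_i+\tfrac12\|z-p_i\|^2\right)-\|z-x\|^2$$
has zero gradient at $z(x)$, so its maximum is $h(x)$. It dominates the function whose maximum defines $h'(x)$, so $h'(x)\le h(x)$. The reverse inequality follows from $Z'\subset Z$. □

**Lemma 2.** *Suppose that every point of $B(p;R)$ is the location of a site of height less than $R^2/2$. If a site located at $p$ is active at $z$, then all sites active at $z$ lie in $B(z;R)$.*

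*Proof.* Let $d=\|z-p\|$. If $d\ge R$, the site at distance $R$ from $p$ toward $z$ gives $H(z)<R^2/2+(d-R)^2/2\le d^2/2$, a contradiction. Hence $z\in B(p;R)$, and so $H(z)<R^2/2$. □

## 3 Construction

The hard function decreases along a random path. The path crosses nested *floors*, on which the function slopes backward. On each of the smallest floors, the path can be followed only by detecting a signal of constant size, at a cost of order $V$ evaluations. A method can avoid this cost by finding a later part of the path directly, but that requires many separated samples.

Let $m=n-1$ and write $x=(t,y)\in\mathbb R\times\mathbb R^m$. We call $t=t(x)$ the *time* of $x$. Let $e_0$ and $e_1$ be the unit vectors in the directions of $t$ and $y_1$. Fix $\kappa=1/100$ and $b=2/\kappa^2$.

The parameters are positive integers $J,T_1,\dots,T_J$ and positive scales $s_0,\dots,s_J$. Put $\ell_0=s_0$, $M_0=1$, and, for $j\ge1$,
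$$\ell_j=10(T_j+1)s_j,\qquad R_j=3\sqrt{\ell_j},\qquad M_j=T_1\cdots T_j.$$
Write $M=M_J$. The parameters are *admissible* if
$$\ell_{j-1}\le\kappa s_j\quad\text{and}\quad R_j\le\kappa^2s_{j-1}\qquad(1\le j\le J).\tag{2}$$
We assume (2) from now on. It implies $\ell_j\ge b$ for $j\ge1$.

A *block* $v$ of level $j$ has a *tip* $(a_v,c_v)$, a time interval $I_v=[a_v,a_v+\ell_j]$, a convex floor $K_v$, and a path $\gamma:I_v\to\mathbb R^m$ with $\gamma(a_v)=c_v$. The *root* has level $J$ and tip $0$. All random choices below are independent.

**Blocks of level 0 (leaves).** The floor is the flat cone
$$K_v=\{(t,y):t\in I_v,\ \|y-c_v\|\le t-a_v,\ y_1=(c_v)_1\}.$$
Choose $U$ uniformly from $\{y:y_1=0,\ \|y\|\le\kappa\}$ and $\tau$ uniformly from $[\ell_0/3,2\ell_0/3]$. Set
$$\gamma(a_v+\theta)=c_v+\theta U+\kappa(\theta-\tau)_+e_1.$$
The *first segment* of this path lies in $K_v$, and the *second segment* leaves it sideways.

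**Blocks of level $j\ge1$.** The floor is
$$K_v=\{(t,y):t\in I_v,\ \|y-c_v\|\le\min\{t-a_v,s_j\}\}.$$
There are $T_j$ children of level $j-1$. The tip of child $i$ is $(a_v+10is_j,c_v)$ plus a uniform point of $[0,s_j]\times B(0;\kappa s_j)$. The *exit* $\gamma(a_v+\ell_j)$ is $c_v$ plus a uniform point of $B(0;\kappa s_j)$.

Over each child's interval, $\gamma$ is that child's path. It is constant on intervals of length $s_j$, called *pads*, at both ends of $I_v$ and immediately before and after each child. On the remaining intervals, called *links*, it interpolates linearly.

Extend the root's path by zero for $t<0$. Let $\Gamma$ be its graph over $(-\infty,\ell_J-s_J]$, and call the last point of $\Gamma$ *terminal*. There are $M$ leaves in total. Each link of a level-$j$ block lasts at least $6s_j$, so (2) and induction on $j$ give the following facts.

- **(G1)** The path is $2\kappa$-Lipschitz. In a block $v$ of level $j\ge1$, it stays within $2\kappa s_j$ of $c_v$, and its graph lies in $K_v$.
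- **(G2)** For such a block, call a point *deep in $v$* if it lies on a descendant's floor, or on $\Gamma$ with time in $[a_v+s_j,a_v+\ell_j-s_j]$. The ball of radius $s_j/4$ about a deep point lies in $K_v$.
- **(G3)** The tips of distinct blocks of level $j-1$ are at least $9s_j$ apart in time. Their intervals are at least $8s_j$ apart.

Define
$$Z=\{(q,0):q\in\Gamma\}\ \cup\ \bigcup_v\{(p,\ b+2(t(p)-a_v)):p\in K_v\},$$
and, with $h$ from (1), let
$$f(x)=h(x)-t(x).$$
Heights on a level-$j$ floor, $j\ge1$, are at most $3\ell_j<R_j^2/2$. Thus Lemma 2 applies with radius $R_j$ at every point deep in a level-$j$ block.

By Lemma 1, $\nabla f$ is 2-Lipschitz. Since $0\le H(z)\le\|z\|^2/2$, we have $f(0)=0$. Since $h\ge H$,
$$f(t,y)\ge\tfrac12(t-\ell_J)_+^2+\tfrac12(\|y\|-s_J)_+^2-t.$$
Therefore $f$ has bounded level sets and initial gap at most $\ell_J+\frac12$.

## 4 Complexity Analysis

Assume throughout this section that $n\ge6$. The argument has four steps.

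- Lemma 3 confines small gradients to the end of the path.
- Lemma 4 bounds the chance that a ball discovers a later part of the construction.
- Lemma 5 bounds the information that an evaluation gives about the current leaf.
- Lemma 6 combines these bounds by averaging over leaves.

Theorems 1 and 2 then follow from two choices of parameters.

**Lemma 3.** *If the path site at the terminal point is not active at $z=z(x)$, then $\|\nabla f(x)\|\ge1/8$.*

*Proof.* By Lemma 1, $\nabla f(x)$ is a convex combination of the vectors $z-p-e_0$ over active sites. We call these vectors *contributions*.

*Floor sites.* An active site $p$ of the floor $K_v$ minimizes $2t(p)+\frac12\|z-p\|^2$ over $K_v$. Hence $\nu=z-p-2e_0$ belongs to the normal cone of $K_v$ at $p$, and the contribution is $e_0+\nu$. Each floor has at most one active site. That site is not the tip, because the tip also carries a path site of height zero.

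At most one active floor has $\nu\ne0$. To see this, take such a floor $K_v$ of lowest level. There is nothing to prove if $v$ is the root. Otherwise, let its parent have level $j$. By Lemma 2, all active sites are within $2R_j$ of $p$. By (G2), they are interior to the floors of all ancestors of $v$. By (G3), they miss every other floor of level at least $j-1$, apart from $K_v$. This proves the claim.

If there is such a floor, reserve $v,p,\nu$ for it and put
$$\xi_0=\frac{p-(a_v,c_v)}{t(p)-a_v}.$$
Otherwise put $\nu=0$ and $\xi_0=e_0$. In either case,
$$\|\xi_0\|\le\sqrt2,\qquad\langle e_0,\xi_0\rangle=1,\qquad\langle\nu,\xi_0\rangle\ge0.$$
If no path site is active, it follows that $\|\nabla f(x)\|\ge1/\sqrt2$.

*Path sites.* Active path sites $q,q'$ are nonterminal nearest points of $\Gamma$ to $z$, at a common distance $d$. One-sided optimality and (G1) give $|t(z-q)|\le2\kappa d$, and likewise for $q'$. Hence $\|q-q'\|\le5\kappa d$ and
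$$\langle z-q,z-q'\rangle\ge0.9d^2.\tag{3}$$
Suppose that no floor is active. If $d\le4$, the time component of $\nabla f(x)$ is at most $-1+8\kappa$. If $d>4$, then (3) gives $\|\nabla f(x)\|\ge0.9d-1$. Both bounds suffice.

*Sites of both kinds.* Now $d\ge\sqrt{2b}=2/\kappa$. For an active path site $q$, put $u_0=(z-q)/d$. Suppose that some vector $u$ satisfies
$$\|u-u_0\|\le2\kappa,\qquad\langle\nu,u\rangle\ge0.\tag{4}$$
Then $\xi=\xi_0+2u$ has $\|\xi\|\le4$, $\langle\nu,\xi\rangle\ge0$, and $|\langle e_0,\xi\rangle-1|\le8\kappa$. For every active path site $q'$, (3) gives
$$\langle z-q',\xi\rangle\ge(1.8-\sqrt2-4\kappa)d\ge50.$$
Every contribution then has inner product at least $1/2$ with $\xi$, which proves the lemma. If $\nu=0$, take $u=u_0$. For $\nu\ne0$, two situations also yield (4).

(a) If $q\in K_v$, take $u=(z-q-2e_0)/d$. Then $d\langle\nu,u\rangle=\|\nu\|^2+\langle\nu,p-q\rangle\ge0$.

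(b) If $(t(p),y(q))\in K_v$, take $u=(0,y(z-q))/d$. Then $d\langle\nu,u\rangle=\|y(\nu)\|^2+\langle\nu,p-(t(p),y(q))\rangle\ge0$.

By (a), we may assume that no active path site lies in $K_v$. If $v$ is the root, then $t(q)<0$ and $y(q)=c_v$, so (b) applies. Otherwise $\|p-q\|\le2R_j$, where $j$ is the level of the parent. Thus $q$ lies over $I_v$ or on an adjoining pad. On the preceding pad, $y(q)=c_v$ and (b) applies. If $v$ is not a leaf, the only other possibility is the following pad. There $t(p)\ge a_v+s_{j-1}$ and $\|y(q)-c_v\|\le\kappa s_{j-1}$, so (b) applies again.

In the remaining case, $v$ is a leaf and $0<y_1(q)-(c_v)_1\le2R_1\le2\kappa^2\ell_0$. Hence $q$ is interior to the second segment, within time $2\kappa\ell_0$ of the bend. It follows that $p$ is in the relative interior of $K_v$, so $\nu=\vartheta e_1$ for some $\vartheta\neq0$. Every active path site is within $2R_1$ of $p$ and outside $K_v$, and therefore lies on this same segment. So $q$ is the only one, and $z-q$ is orthogonal to $(1,U+\kappa e_1)$.

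If $\vartheta<0$, then $u=u_0$ satisfies (4). If $\vartheta>0$, use instead $\xi=(1,U+\kappa e_1)+\kappa u_0$. This vector satisfies
$$\|\xi\|\le2,\quad\langle\nu,\xi\rangle\ge0,\quad|\langle e_0,\xi\rangle-1|\le\kappa,\quad\langle z-q,\xi\rangle=\kappa d\ge2.$$
Again every contribution has inner product at least $1/2$ with $\xi$. □

We next divide the construction into a past and a future. Fix a leaf $v=v_0$ with ancestors $v_1,\dots,v_J$. Let $\mathcal F_v$ be generated by the random choices that determine $\Gamma$ up to time $a_v$ and all tips up to that time. The order of the blocks is deterministic, so these form a fixed subset of the independent choices.

Let $Z^-$ consist of the path sites up to time $a_v$ and the sites of all floors whose tips have time at most $a_v$. This set is $\mathcal F_v$-measurable. Obtain $Z^+$ by adding the first segment of $v$, and let $h^\pm$ be the functions generated by $Z^\pm$.

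Put $t_0=a_v+\tau$ and $t_j=a_{v_j}+\ell_j-s_j$. For $1\le j\le J$, let $Y_{v,j}$ consist of the part of $\Gamma$ over $[t_{j-1},t_j]$ and the floors of the children of $v_j$ that follow $v_{j-1}$. Its points are deep in $v_j$. Together, these sets contain the terminal point and the locations of all sites of $Z\setminus Z^+$. Define
$$X_v=\bigcup_{j=1}^J\{x:\operatorname{dist}(x,Y_{v,j})\le2R_j\}.$$
If a site located in $Y_{v,j}$ is active at $z(x)$, Lemmas 1 and 2 place it within $R_j$ of $z(x)$ and give $\|x-z(x)\|\le R_j/2$. By Lemmas 1 and 3, therefore,
$$x\notin X_v\quad\Longrightarrow\quad h(x)=h^+(x)\ \text{ and }\ \|\nabla f(x)\|\ge1/8.\tag{5}$$

For a ball $B$, let $\pi_v(B)=\mathbb P[B\cap X_v\ne\emptyset\mid\mathcal F_v]$, defined by integrating out the remaining choices. Set $\lambda_1=R_1$ and $\lambda_j=\ell_{j-1}$ for $j\ge2$, and put
$$\alpha_j=\left(\frac{R_j}{s_{j-1}}\right)^m,\qquad\beta_j=\left(\frac{R_j}{s_j}\right)^m+\frac{\lambda_js_{j-1}^m}{s_j^n},\qquad\omega_j=M_{j-1}\alpha_j+M_j\beta_j.$$

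**Lemma 4.** *For every realization of the construction and every ball $B$ of radius $r$,*
$$\sum_{\text{leaves }v}\pi_v(B)\le W(r):=C\sum_{j=1}^J\min\left\{(1+r/R_j)^n\omega_j,\ M_j(1+r/\ell_j)\right\}.$$

*Proof.* We first show that, for each fixed $x=(t,y)$,
$$\mathbb P[\operatorname{dist}(x,Y_{v,j})\le3R_j\mid\mathcal F_v]\lesssim\alpha_j\mathbf 1\{0\le t-a_{v_{j-1}}\le11s_j\}+\beta_j\mathbf 1\{t\in I_{v_j}\}.\tag{6}$$
By (G2), the event is impossible unless $t\in I_{v_j}$.

We use the following observation. Consider a random line of slope at most $2\kappa$ over a fixed time interval, whose position at each time has density at most $\mu$ in $\mathbb R^m$. It passes within $3R_j$ of $x$ with probability $\lesssim\mu R_j^m$. Indeed, at the time in the interval nearest to $t$, its position must be within $4R_j$ of $y$.

For pads and links, we fix the intervals by conditioning on the times of all tips. The endpoints of a link are then independent. If both have density at most $\mu$, every convex combination of them has density at most $2^m\mu$. We now split $Y_{v,j}$ into three parts.

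*The departure from $v_{j-1}$.* This part has three segments: the last pad of $v_{j-1}$ (or the second segment if $j=1$), the pad following $v_{j-1}$, and the next link. The second segment of the leaf is contained in the line
$$\theta\mapsto c_v+\theta U+\kappa(\theta-\tau)e_1,\qquad\ell_0/3\le\theta\le\ell_0,$$
whose position has density $\lesssim s_0^{-m}$. For $j\ge2$, the exit of $v_{j-1}$ has density $\lesssim s_{j-1}^{-m}$ by construction. The observation thus applies to all three segments with $\mu\lesssim s_{j-1}^{-m}$. Their times lie in $a_{v_{j-1}}+[s_{j-1}/3,10s_j]$, which gives the first term of (6).

*Later pads and links of $v_j$.* Each endpoint includes a fresh uniform displacement in $B(0;\kappa s_j)$. Only a bounded number of these segments come within $3R_j$ of time $t$. They contribute $\lesssim(R_j/s_j)^m$.

*Later children, with their floors and paths.* At most one child can come within $3R_j$ of time $t$. Its tip is uniform on a set of volume $\asymp s_j^n$, independently of its shape. The $3R_j$-neighborhood of its floor and path has volume $\lesssim\lambda_js_{j-1}^m$; for $j=1$, this uses the flatness of the floor. The ratio of these volumes is the remaining term of $\beta_j$, so (6) holds.

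Sum (6) over leaves. By (G3), the first indicator equals one for at most $2M_{j-1}$ leaves, and the second for at most $M_j$. A ball of radius $R_j$ therefore contributes $\lesssim\omega_j$ at level $j$. Covering $B$ with $\lesssim(1+r/R_j)^n$ such balls gives the first term of the minimum.

For the second term, note that the time range of $B$ meets at most $2+2r/\ell_j$ intervals of level $j$. Only leaves in those blocks can contribute at that level. □

**Lemma 5.** *For every leaf $v$ and every $x$,*
$$\mathbb E\left[(h^-(x)-h^+(x))^2\mid\mathcal F_v\right]\le C\,\mathbf 1\{\operatorname{dist}(t(x),I_v)\le2R_1\}.$$

*Proof.* Let $S$ be the first segment of $v$, and let $z^\pm(x)$ be the maximizers in (1) for $Z^\pm$. By Lemma 1, the two values agree unless a site of $S$ is active at $z^+(x)$. In that case, Lemma 2 applied to the parent's floor gives $\operatorname{dist}(x,S)\le2R_1$. This accounts for the indicator.

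Now put $z=z^-(x)$, which is $\mathcal F_v$-measurable. Let $P(z)$ be the minimum in (1) over the sites of the floor $K_v$ alone. Using $z$ as a trial point in the definition of $h^+(x)$ gives
$$0\le h^-(x)-h^+(x)\le A_+,\qquad A=P(z)-\tfrac12\operatorname{dist}(z,S)^2.$$
Translate the tip to the origin. Both $K_v$ and $S$ lie in the hyperplane $y_1=0$, so projecting $z$ onto it leaves $A$ unchanged. We work within this hyperplane and write $z=(t,y)$.

Let $q=\theta(1,U)$ be the point of $S$ nearest to $z$. Since $q\in K_v$, we have $A\le b+2\theta$. Suppose that $A>3b$, so that $\theta>b$. The ball of radius $r=4\sqrt\theta\le\theta/35$ about $q$ lies in $K_v$, and the heights on it are below $4\theta<r^2/2$. Among the sites of $K_v$ and $S$, the path site $q$ is active because $A>0$. Lemma 2 gives $\|z-q\|\le r$. Consequently,
$$t\ge\theta/2\ge1,\qquad A\le6t,\qquad\|y-tU\|\le12\sqrt t.$$
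The vector $U$ is uniform on an $(m-1)$-dimensional ball, so the last event has probability $\lesssim t^{-(m-1)/2}$. Hence
$$\mathbb E[A_+^2\mid\mathcal F_v]\le9b^2+C\sup_{t\ge1}t^{2-(m-1)/2},$$
which is bounded because $m\ge5$. □

**Lemma 6.** *Let the parameters be admissible with $\ell_J\le\bar G:=G/1000$. Suppose that a method solves $\mathcal C(1,G)$ with at most $N$ evaluations, and that its radii always satisfy $\sum_iW(r_i)\le cM$. Then $N\ge cM\max\{1,V\}$.*

*Proof.* The function $512f(x/32)$ belongs to $\mathcal C(1,G)$, and its 1-stationary points correspond to points with $\|\nabla f\|\le1/16$. Undoing this scaling shrinks the radii and changes $V$ by a constant factor. It therefore suffices to prove the following claim for a small constant $\delta\in(0,1)$. If
$$N\le\tfrac14\delta M\max\{1,V\},\qquad\sum_iW(r_i)\le\tfrac14\delta M,\tag{7}$$
then a method run on the random function $f$ opens a ball containing a point with $\|\nabla f\|<1/8$ with probability at most $1/2$. Call this event *success*. By conditioning on its random seed, we may take the method to be deterministic.

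Let $N_v$ count the evaluations with time within $2R_1$ of $I_v$. Call a leaf $v$ *cheap* on a run with balls $B_i$ if
$$N_v\le\delta V\quad\text{and}\quad\sum_i\pi_v(B_i)\le\delta.\tag{8}$$
The time windows are disjoint by (G3), and a leaf violating the first condition has $N_v\ge\delta\max\{1,V\}$. So at most $M/4$ leaves violate it. By Lemma 4 and (7), at most $M/4$ violate the second. On every run, at least half the leaves are cheap.

Fix $v$ and condition on $\mathcal F_v$. Modify the method to stop just before any action that would violate (8). Let $E_v$ be the event that the modified method opens a ball meeting $X_v$. If the original method succeeds and $v$ is cheap, then $E_v$ occurs, by (5).

Let $\mathbb P$, $\mathbb P^+$, and $\mathbb P^-$ be the joint laws of the construction and the modified run when observations come from $h-t$, $h^+-t$, and $h^--t$, respectively. Under a common noise sequence, (5) shows that the first two runs agree until a ball meeting $X_v$ has been opened. Thus $\mathbb P[E_v]=\mathbb P^+[E_v]$.

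Under $\mathbb P^-$, the run is independent of the choices outside $\mathcal F_v$. A union bound and (8) give $\mathbb P^-[E_v]\le\delta$. For $V>0$, the same independence, Lemma 5, and the chain rule for relative entropy give
$$\mathrm{KL}(\mathbb P^-\,\|\,\mathbb P^+)=\frac1{2V}\,\mathbb E^-\sum_i\left(h^-(x_i)-h^+(x_i)\right)^2\le C\delta,$$
where the $x_i$ are the evaluated points. For $V=0$, the two laws coincide because $N_v=0$. Pinsker's inequality now yields $\mathbb P[E_v]\le\delta+\sqrt{C\delta}\le1/4$ for small $\delta$.

Removing the conditioning and summing over leaves, we obtain
$$\frac M2\,\mathbb P[\text{success}]\le\sum_v\mathbb P[\text{success and $v$ is cheap}]\le\frac M4.\qquad\square$$

**Theorem 1.** *Let $n\ge8$. There are $c,C>0$ such that the following holds whenever $G\ge C$ and $G\le D\le G^{1+c}$. Every method that solves $\mathcal C(L,\Phi)$ with spread at most $D$ and at most $N$ evaluations satisfies*
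$$N\ge\max\{1,V\}\,G\left(\frac{G}{D\log G}\right)^C.$$

*Proof.* Put $E=(D/G)\log G$ and $S=E^{C_1}$, where $C_1$ is chosen below. For small $c$ and large $G$, we have $S^2\le\bar G$. We can then choose $J\ge1$ and $s_0\in[S,S^{5/4})$ so that the recursion $s_{j+1}=s_j^{5/4}$ ends at $s_{J+1}=\bar G$. Set
$$T_j=\left\lfloor\frac{\kappa s_{j+1}}{10s_j}\right\rfloor-1.$$
Then $\ell_j\le\kappa s_{j+1}$, $\ell_j\asymp s_j^{5/4}$, and $R_j/s_{j-1}\lesssim s_j^{-7/40}$. Since $s_0\ge\log G$ is large, the parameters are admissible. Also $J\lesssim\log\log G$, so
$$M_j\le\frac{s_{j+1}}{s_1},\qquad M\ge\frac{G}{s_1(\log G)^{C_2}},\tag{9}$$
with $C_2$ independent of $C_1$.

Because $m\ge7$, we have $\alpha_j\lesssim s_j^{-49/40}$ and $\beta_j\lesssim(s_{j-1}/s_j)^m\le s_j^{-7/5}$. Hence
$$\omega_j\lesssim\frac{s_j^{-9/40}+s_j^{-3/20}}{s_1}\lesssim\frac{s_j^{-3/20}}{s_1}.$$
If $r\le R_js_j^{1/(10n)}$, the first term of the $j$th minimum in $W(r)$ is $\lesssim s_j^{-1/20}/s_1$. Otherwise, the second term is
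$$\lesssim(\ell_j+r)/s_1\lesssim r^2s_j^{-1/(5n)}/s_1.$$
The scales grow at least geometrically, so summing over $j$ gives
$$W(r)\lesssim(1+r^2)\,s_1^{-1-1/(5n)}.$$
By (9) and the bound on the spread,
$$\sum_iW(r_i)\lesssim M\,E^{1+C_2-C_1/(5n)}.$$
Take $C_1=5n(C_2+2)$. The right side becomes $M/E$, so Lemma 6 applies for large $G$. The result follows from (9) and $s_1\le E^{2C_1}$. □

The second theorem allows many more balls. Their radii need not shrink with $\varepsilon$, so perturbing replicated points does not evade the bound.

**Theorem 2.** *Let $n\ge6$. There are $c,C>0$ such that the following holds whenever $G\ge C$ and $G\le D\le cG^{n/4}$. Suppose that a method solves $\mathcal C(L,\Phi)$ with at most $N$ evaluations and at most $D$ balls, each of radius at most $\sqrt{\Phi/L}$. Then*
$$N\ge c\max\{1,V\}\left(\frac{G^{n/4}}{D}\right)^{2/(n-1)}.$$

*Proof.* The normalized radii are at most $\sqrt G$. Take $J=1$ and, for a small constant $c_1\le1$, set
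$$T=T_1=\left\lfloor c_1(\bar G^{n/4}/D)^{2/m}\right\rfloor,\qquad\mu=\bar G^{n/4}T^{-(n+1)/2},$$
$$s_1=\frac{\bar G}{10(T+1)},\qquad s_0=\mu^{1/m}\sqrt{\bar G}.$$
If $c$ is small relative to $c_1$, then $T\ge1$. We have $\ell_1=\bar G$ and $M=T$.

Since $D\ge\bar G$, we have $T^{m/2}\le\bar G^{n/4-1}$. This implies $T\le\sqrt{\bar G}$, $\mu\ge\bar G/T\ge\sqrt{\bar G}$, and
$$(T/\sqrt{\bar G})^m\le T^{m/2}\bar G^{-n/4-1/2}.\tag{10}$$
Thus $R_1/s_0=3\mu^{-1/m}$ and $(s_0/s_1)^m\lesssim\bar G^{-1/2}$ are small for large $G$, and the parameters are admissible. For $r\le\sqrt G$, using (10) again,
$$\frac{W(r)}{M}\lesssim\frac1{T\mu}+\left(\frac T{\sqrt{\bar G}}\right)^m+\frac{\mu T^n}{\bar G^{n/2}}\le3\,T^{m/2}\bar G^{-n/4}\le\frac{3c_1^{m/2}}D.$$
For small $c_1$, Lemma 6 gives $N\gtrsim T\max\{1,V\}$. □

## 5 Consequences

In this section, $L$, $\Phi$, and $\sigma$ are fixed and positive, and $\varepsilon$ is sufficiently small. Constants may depend on these quantities and on the fixed parameters of the method.

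### 5.1 Trust region methods

Consider an algorithm with iterates $x^k$ and radii $\Delta_k$ that, in iteration $k$, evaluates only in $B(x^k;A\Delta_k)$ for a constant $A$. It may choose its points adaptively and reuse all earlier values. Let $k^*$ be the index of its first $\varepsilon$-stationary iterate.

**Corollary 1.** *Let $n\ge8$. Suppose that, uniformly over $\mathcal C(L,\Phi)$,*
$$\mathbb E[k^*]=O(\varepsilon^{-2}),\qquad\mathbb E\sum_{k<k^*}\Delta_k^2=O(1).\tag{11}$$
*Then the worst-case expected number of evaluations before iteration $k^*$ is at least $\varepsilon^{-6}/\log^C(1/\varepsilon)$.*

*Proof.* At iteration $k$, open $B(x^k;0)$ and then $B(x^k;A\Delta_k)$. The expected spread up to the opening of $B(x^{k^*};0)$ is $O(\varepsilon^{-2})$. Stop before the spread or the evaluation count exceeds six times its worst-case expectation. By Markov's inequality, the resulting method solves the class. Apply Theorem 1 with $D\asymp G$. □

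The bounds (11) are what the supermartingale analysis of STORM provides under its accuracy assumptions; see [4, Theorem 2.2 and inequality (8)].

We can also treat Algorithm 1 of [11] directly. It minimizes a model over the trust region. It accepts the step when the predicted decrease is at least $\beta\min\{\Delta_k,\Delta_k^2\}$ and the estimated decrease is at least $\eta\in(0,1)$ times the predicted one. The radius is multiplied by $\gamma_{\rm inc}>1$ after acceptance and by $\gamma_{\rm dec}<1$ otherwise.

Call an iteration *accurate* if its model has error $O(\Delta_k^2)$ on the trust region and its estimated decrease has error at most $\frac12\beta\eta\min\{\Delta_k,\Delta_k^2\}$.

**Corollary 2.** *Let $n\ge8$, and consider any implementation of this algorithm that samples only in $B(x^k;A\Delta_k)$. Suppose that for every $f\in\mathcal C(L,\Phi)$, with probability at least $2/3$, all iterations before $k^*$ are accurate and together use at most $N$ evaluations. Then $N\ge\varepsilon^{-6}/\log^C(1/\varepsilon)$.*

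*Proof.* Work on the stated event and consider $k<k^*$. An accepted step decreases $f$ by at least $\frac12\beta\eta\min\{\Delta_k,\Delta_k^2\}$. Hence the radii of accepted steps are bounded, and so is the sum of their squares. Telescoping $\Delta_{k+1}^2-\Delta_k^2$ gives
$$(1-\gamma_{\rm dec}^2)\sum_{\text{rejected}}\Delta_k^2\le\Delta_0^2+(\gamma_{\rm inc}^2-1)\sum_{\text{accepted}}\Delta_k^2=O(1).$$
If $\Delta_k\le c\varepsilon$, the predicted decrease is at least $\varepsilon\Delta_k/2$ and differs from the estimated decrease by $O(\Delta_k^2)$. The step is then accepted. Thus $\Delta_k\gtrsim\varepsilon$ and $k^*=O(\varepsilon^{-2})$. The spread is therefore $O(\varepsilon^{-2})$, and Theorem 1 applies after truncation. □

The exponent 6 in Theorem 1 is attained. Repeating the finite-difference step $\mathrm{Descend}_0$ of the appendix uses $O(\varepsilon^{-2})$ points and $O(\varepsilon^{-6}\log(1/\varepsilon))$ evaluations.

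### 5.2 Replication

Every algorithm that outputs an $\varepsilon$-stationary point with probability $2/3$ needs $\Omega(\varepsilon^{-4})$ evaluations, by the usual two-point argument (compare [10]). In normalized units, the functions $2\sqrt{4+\|x\pm2e_0\|^2}$ differ by at most 8 and have disjoint sets of 1-stationary points. Pinsker's inequality gives $N\ge V/144$.

Proposition 1 in the appendix matches this exponent for $n\le8$. Theorem 2 determines how many distinct points are needed to do so.

**Corollary 3.** *Consider algorithms that output an $\varepsilon$-stationary point with probability at least $2/3$ on $\mathcal C(L,\Phi)$, using at most $N$ evaluations and $D$ distinct points.*

1. *Let $n\in\{6,7,8\}$. If $N\le\varepsilon^{-4-o(1)}$, then $D\ge\varepsilon^{-n/2+o(1)}$. Both exponents are attained simultaneously.*
2. *Let $n=8$ and $1\le\rho\le\varepsilon^{-2}$. If $D\le N/\rho$, then $N\gtrsim\varepsilon^{-4}\rho^{2/9}$.*

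*Proof.* Suppose that $D\le\varepsilon^{-n/2+\theta}$ along a sequence $\varepsilon\to0$, for some $\theta\in(0,1)$. Theorem 2, applied with this upper bound on $D$, gives $N\gtrsim\varepsilon^{-4-2\theta/(n-1)}$. Together with Proposition 1, this proves part 1.

Part 2 is immediate if $N/\rho>cG^2$. If $G\le N/\rho\le cG^2$, Theorem 2 gives $N\gtrsim\varepsilon^{-4}(\varepsilon^{-4}\rho/N)^{2/7}$, which rearranges to the claim. If $N/\rho<G$, Theorem 2 with $D=G$ gives $N\gtrsim\varepsilon^{-4-4/7}\ge\varepsilon^{-4}\rho^{2/9}$. □

## 6 Conclusion

Sampling at distinct points has a provable worst-case advantage under stochastic noise. In dimension eight, it lowers the evaluation exponent from 6 to 4, and any polynomial amount of replication per point forfeits part of this gain. Obtaining the advantage requires widely separated samples. A method that samples only near its trust regions and satisfies (11) cannot improve on the exponent 6 when $n\ge8$.

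These are asymptotic results with large constants, and the hard function depends on $\varepsilon$. They do not predict performance on a fixed benchmark. For $n=8$, we have determined the two ends of the trade-off between points and evaluations, but not the curve between them. Whether Theorem 1 extends to $n=6,7$, and Theorem 2 to $n=5$, is not settled here.

## Appendix

We prove the upper bound used for comparison. The procedure combines Aldous's random warm start [1] with the trapping invariant of Bubeck and Mikulincer [5] and Hollender and Zampetakis [9].

**Proposition 1.** *For fixed $n$ and $G\ge C$, there is an algorithm that outputs an $\varepsilon$-stationary point of every $f\in\mathcal C(L,\Phi)$ with probability at least $2/3$. It uses at most $G^{n/4}\log^CG$ distinct points and at most $(G^{n/4}+VG^{(n/4-2)_+})\log^CG$ evaluations.*

*Proof.* Let $\Lambda$ be a large multiple of $\log G$. Averaging $O(1+V\Lambda/a^2)$ evaluations estimates a value within $a$, except with probability $e^{-\Lambda}$. Assume for now that all estimates are this accurate.

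Put $g_i=4^i/32$ and $\eta_i=\frac18(1+\frac1{i+1})$. An *$i$-cell* is a closed cube of diameter $2^{i-12}$ in the grid anchored at the origin. These grids are nested. A pair $(x,\Omega)$ is an *$i$-trap* if $\Omega$ is a union of $i$-cells containing $x$ and
$$f(w)+\eta_i\|w-x\|>f(x)\qquad\text{for all }w\in\partial\Omega.$$
Given an $i$-trap, the procedure $\mathrm{Descend}_i(x,\Omega)$ either halts the whole algorithm at a 1-stationary point or returns $y\in\Omega$ with
$$f(y)+\eta_i\|y-x\|\le f(x)-g_i.\tag{12}$$
The algorithm calls $\mathrm{Descend}_I(0,\mathbb R^n)$ for the least $I$ with $g_I>G$. This call cannot return, so it halts.

*Level 0.* Use $O(1)$ estimates of constant accuracy to compute a finite-difference gradient $\hat g$ with error at most $1/4$. If $\|\hat g\|\le3/4$, halt at $x$. Otherwise, for $0\le\theta\le1/4$,
$$f(x-\theta\hat g/\|\hat g\|)+\eta_0\theta\le f(x)-\theta/4+\theta^2/2\le f(x).$$
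This segment cannot meet $\partial\Omega$, and its endpoint satisfies (12).

*Level $i\ge1$.* Put
$$F=f+\eta_{i-1}\|\cdot-x\|,\qquad a=g_{i-1}/16,\qquad r=\frac{g_i}{\eta_{i-1}-\eta_i}=8i(i+1)g_i.$$
Any $y\in\Omega$ with $F(y)\le F(x)$ and $\|y-x\|\ge r$ satisfies (12). Also $F>F(x)$ on $\partial\Omega$. The triangle inequality gives two further facts. If $\Omega'$ is a union of $i$-cells containing $y$ and $F>F(y)$ on $\partial\Omega'$, then $(y,\Omega')$ is an $(i-1)$-trap. A point returned from that trap has $F$-value at most $F(y)-16a$.

To *inspect* an $i$-cell $Q$, estimate $F$ within $a$ at its vertices. Let $\varphi(Q)$ be the least estimate and $w(Q)$ the corresponding vertex. Write $\mu(Q)=\min_QF$. A minimizer $w$ is a convex combination of the vertices, so some vertex $w'$ has $\langle\nabla f(w),w'-w\rangle\le0$. The choice of diameter gives $F(w')\le\mu(Q)+a$. Hence
$$\varphi(Q)\le\mu(Q)+2a,\qquad F(w(Q))\le\varphi(Q)+a.$$
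Let $\mathcal Q$ be the set of cells of $\Omega$ meeting $B(x;r)$, and let $P=|\mathcal Q|\lesssim(i^22^i)^n$. Write $\hat F$ for an estimate of $F$ within $a$. The procedure has four steps.

1. Inspect $\lceil\sqrt P\rceil$ independent uniform cells of $\mathcal Q$. Let $x'$ be the best vertex found if its estimate is at most $\hat F(x)-2a$, and let $x'=x$ otherwise.
2. Compute $x''=\mathrm{Descend}_{i-1}(x',\Omega)$.
3. Inspect a cell of $\Omega$ containing $x''$. Call a cell inspected in this step *low* if $\varphi(Q)\le\hat F(x'')+6a$. If a low cell has $\|w(Q)-x\|\ge r$, return $w(Q)$. Otherwise, continue inspecting the cells of $\Omega$ that touch low cells, once each, until none remain.
4. Let $\Omega'$ be the union of the low cells, and let $y=w(Q)$ for the low cell with least $\varphi(Q)$. Call $\mathrm{Descend}_{i-1}(y,\Omega')$.

Let $\mu^*$ be the least $\mu(Q)$ among the cells sampled in step 1. Then $F(x')\le\min\{F(x),\mu^*+5a\}$, so the call in step 2 is valid. The first cell of step 3 is low, and every low cell satisfies
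$$\mu(Q)\le F(w(Q))\le F(x'')+8a\le F(x')-8a<\min\{F(x),\mu^*\}.\tag{13}$$
A return in step 3 therefore satisfies (12).

In step 4, we have $F(y)\le\min_{\Omega'}F+3a\le F(x'')+3a$. Each point of $\partial\Omega'$ lies either on $\partial\Omega$, where $F>F(x)>F(y)$, or in an inspected cell that is not low, where $F>F(x'')+3a$. Thus $(y,\Omega')$ is an $(i-1)$-trap. The call cannot decrease $F$ by $16a$ within $\Omega'$, so it halts.

*Cost.* Except with probability $e^{-\Lambda}$, at most $\Lambda\sqrt P$ cells of $\mathcal Q$ have $\mu(Q)<\mu^*$, since otherwise step 1 missed the $\lceil\Lambda\sqrt P\rceil$ best cells. By (13), a level-$i$ call then makes $O(\Lambda\sqrt P)$ estimates of its own, each costing $O(1+V\Lambda16^{-i})$ evaluations.

A call that returns makes one recursive call. At each level, at most one call fails to return, and it makes at most two recursive calls. There are therefore at most $I+1$ calls per level. Up to powers of $\log G$, level $i$ uses $2^{ni/2}$ points and $2^{ni/2}(1+V16^{-i})$ evaluations. Since $2^I\asymp\sqrt G$, summing over levels gives the stated budgets.

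Stop the algorithm if it would exceed these budgets. A union bound over its estimates and sampling steps shows that it fails with probability at most $1/3$. □

## References

[1] Aldous, D.: Minimization Algorithms and Random Walk on the d-Cube. Annals of Probability **11** (1983)

[2] Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower Bounds for Non-Convex Stochastic Optimization. Mathematical Programming **199** (2023)

[3] Binois, M., Larson, J.: Adaptive Replication Strategies in Trust-Region-Based Bayesian Optimization of Stochastic Functions. arXiv:2504.20527

[4] Blanchet, J., Cartis, C., Menickelly, M., Scheinberg, K.: Convergence Rate Analysis of a Stochastic Trust Region Method via Supermartingales. arXiv:1609.07428

[5] Bubeck, S., Mikulincer, D.: How to Trap a Gradient Flow. Conference on Learning Theory (2020)

[6] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower Bounds for Finding Stationary Points I. Mathematical Programming **184** (2020)

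[7] Chen, R., Menickelly, M., Scheinberg, K.: Stochastic Optimization Using a Trust-Region Method and Random Models. Mathematical Programming **169** (2018)

[8] Ha, Y., Shashaani, S., Pasupathy, R.: Complexity of Zeroth- and First-Order Stochastic Trust-Region Algorithms. arXiv:2405.20116

[9] Hollender, A., Zampetakis, M.: The Computational Complexity of Finding Stationary Points in Non-Convex Optimization. arXiv:2310.09157

[10] Jamieson, K.G., Nowak, R.D., Recht, B.: Query Complexity of Derivative-Free Optimization. arXiv:1209.2434

[11] Larson, J., Billups, S.C.: Stochastic Derivative-Free Optimization Using a Trust Region Framework. Preprint ANL/MCS-P5268-0115, Argonne National Laboratory (2016)

[12] Lasry, J.-M., Lions, P.-L.: A Remark on Regularization in Hilbert Spaces. Israel Journal of Mathematics **55** (1986)

[13] Rinaldi, F., Vicente, L.N., Zeffiro, D.: Stochastic Trust-Region and Direct-Search Methods: A Weak Tail Bound Condition and Reduced Sample Sizing. arXiv:2202.11074

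[14] Vavasis, S.A.: Black-Box Complexity of Local Minimization. SIAM Journal on Optimization **3** (1993)

[15] Zhang, S.: Tight Bounds for Randomized and Quantum Local Search. SIAM Journal on Computing **39** (2009)

[16] Gradient Descent is Optimal for Nonconvex Optimization when $d\ge7$. arXiv:2612.39689

[17] Finding Stationary Points in Fixed Dimension: The Optimality of Gradient Descent and the Power of Randomization. arXiv:2612.42959
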